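# The Weighted Theta Function Is Solvable by Radicals Only for Perfect Graphs

Claude

*Autonomous unpublished manuscript*

Grötschel, Lovász, and Schrijver proved that the theta body of a graph $G$ is a polytope, that is, that $\vartheta(G;w)$ is piecewise linear in $w$, exactly when $G$ is perfect. We show that a much weaker property already forces perfection. If $G$ is imperfect, then for a positive proportion of the integral weightings $w$, the number $\vartheta(G;w)$ cannot be expressed by radicals and has degree at least 12. The bound 12 is best possible. For the odd antihole with $n\ge5$ nodes, the non-linear part of $\vartheta$ is an algebraic function of degree $(n-2)2^{n-3}$ whose Galois group is the full symmetric group.

## 1. The Theta Body and Its Equations

Graphs are finite and simple, and $n$ always denotes an odd integer with $n\ge5$. The *odd hole* $C_n$ is the circuit with node set $\mathbb Z_n$ and edges $\{j,j+1\}$. Its complement $\bar C_n$ is an *odd antihole*.

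The *theta body* $\mathrm{TH}(G)$ of $G=(V,E)$ consists of those $x\in\mathbb R^V$ for which there are a unit vector $v$ and vectors $v_i$ with

$$x_i=\|v_i\|^2=v^Tv_i\quad(i\in V),\qquad v_i^Tv_j=0\quad(ij\in E).\tag{1.1}$$

For $w\ge0$, the weighted Lovász number is $\vartheta(G;w):=\max\{w^Tx:x\in\mathrm{TH}(G)\}$, and

$$\mathrm{TH}(G)=\{x\ge0:\vartheta(\bar G;x)\le1\}.\tag{1.2}$$

The equivalence of these descriptions is due to Grötschel, Lovász, and Schrijver [7], as is the following result.

**(1.3) Theorem** [7]. *$\mathrm{TH}(G)$ is a polytope if and only if $G$ is perfect. In that case it is the vertex packing polytope.*

Further equivalent conditions are known. They concern the variants of Schrijver and Szegedy and total dual integrality; see de Carli Silva and Tunçel [4]. Bianchi, Escalante, Nasini, and Tunçel [3] proposed an analog for the Lovász–Schrijver relaxation. Here we ask how complicated the function $\vartheta(G;\cdot)$ must be once it is not piecewise linear.

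By the Strong Perfect Graph Theorem [5], every imperfect graph has an induced odd hole or antihole. The unweighted Lovász numbers of these graphs are irrational. However, they lie in $\mathbb Q(\cos(\pi/n))$ (Lovász [12]), and so they are expressible by radicals. Knuth [10] asked whether $\vartheta(C_5;w)$ has a closed form for general weights.

Let $\varphi$ be a continuous semialgebraic function on the open positive orthant. A *piece* of $\varphi$ is an irreducible polynomial $F\in\mathbb C[\lambda,w]$, taken up to a constant factor, such that $F(\varphi(w),w)=0$ on a non-empty open set. Its *degree* is its degree in $\lambda$, and its *group* is its Galois group over $\mathbb C(w)$.

A group *involves* $H$ if $H$ is a quotient of one of its subgroups. The Galois group of an algebraic number is that of its minimal polynomial over $\mathbb Q$. A set of integral weightings has *positive proportion* if its share of $\{1,\dots,t\}^V$ has positive lower limit as $t\to\infty$.

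**(1.4) Theorem.** *For a graph $G$, the following are equivalent:*

(i) *$G$ is perfect;*

(ii) *every piece of $\vartheta(G;\cdot)$ has a solvable group;*

(iii) *$\vartheta(G;w)$ is expressible by radicals over $\mathbb Q$ for all $w\in\mathbb Z_+^V$;*

(iv) *$\vartheta(G;w)$ has degree at most 11 over $\mathbb Q$ for all $w\in\mathbb Z_+^V$.*

*If $G$ is imperfect, the Galois group of $\vartheta(G;w)$ involves $S_{12}$ for a positive proportion of the integral weightings. In* (iv), *11 cannot be replaced by 12.*

If $\mathrm{TH}(G)$ is a polytope, all pieces have degree one. Thus (ii)$\Rightarrow$(i) strengthens the "only if" part of Theorem (1.3). The main step is the following exact result. Put $d_n:=(n-2)2^{n-3}$.

**(1.5) Theorem.** *The function $\vartheta(\bar C_n;\cdot)$ has exactly one non-linear piece. Its degree is $d_n$ and its group is $S_{d_n}$.*

Long holes and antiholes force exponentially large degrees.

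**(1.6) Theorem.** *If $G$ has an induced $C_n$, then $\vartheta(G;w)$ has degree at least $2^{(n-1)/2}$ for a positive proportion of the integral weightings. If $G$ has an induced $\bar C_n$, then the Galois group of $\vartheta(G;w)$ involves $S_{d_n}$ for a positive proportion of them.*

Section 2 starts from the matrix completion theorem of Barrett, Johnson, and Tarazaga [2]. The polynomial obtained there is a relative of the cycle polynomial studied by Sturmfels and Uhler [15] and by Laurent, Mascarin, and Telen [11]. Section 3 uses the classical method of finding transpositions in a monodromy group; see Harris [8]. Section 4 passes to arbitrary graphs and also excludes closed forms much more general than radicals.

Earlier unsolvability results of a similar kind are those of Bajaj [1] for geometric optimization and of Varfolomeev [16] for inscribed pentagons. Nie, Ranestad, and Sturmfels [13] studied the algebraic degree of semidefinite programs with generic data. The program for $\vartheta$ is not generic.

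Two limitations should be noted. Theorem (1.4), unlike Theorem (1.3), relies on [5]. Also, we do not determine the exact degree or group for the holes $C_n$ with $n\ge7$.

## 2. The Theta Body of an Odd Hole

**(2.1) Lemma.** *A vector $x\in(0,1)^n$ belongs to $\mathrm{TH}(C_n)$ if and only if $x_j+x_{j+1}\le1$ for all $j$ and*

$$\sum_j\theta_j\ge\pi,\qquad\text{where }\ \theta_j:=\arccos\sqrt{\frac{x_jx_{j+1}}{(1-x_j)(1-x_{j+1})}}.$$

*Proof.* In (1.1), write $v_j=x_jv+\sqrt{x_j(1-x_j)}\,p_j$ with unit vectors $p_j\perp v$. The edge conditions require $x_j+x_{j+1}\le1$, and they say that $p_j$ and $p_{j+1}$ form the angle $\phi_j=\pi-\theta_j$. By [2], such unit vectors exist if and only if

$$\sum_{j\in I}\phi_j-\sum_{j\notin I}\phi_j\le(|I|-1)\pi$$

for all $I\subseteq\mathbb Z_n$ of odd size. For $I=\mathbb Z_n$ this is the stated inequality. Any other such $I$ omits at least two indices, and its inequality holds because $\pi/2\le\phi_j\le\pi$. ∎

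We now make the equation $\sum\theta_j=\pi$ algebraic. From here on the variables are complex, and they are related by

$$x_j=\frac{w_j}{\lambda},\qquad u_j=\frac1{w_j},\qquad q_j=1-\frac1{x_j}=1-\lambda u_j .$$

Let $\sigma=(\sigma_j)$ be any of the $2^n$ choices of square roots in

$$\sigma_j^2=1-q_jq_{j+1}=\lambda(u_j+q_ju_{j+1})=\frac{x_j+x_{j+1}-1}{x_jx_{j+1}}.\tag{2.2}$$

Define

$$Q:=\prod_jq_j,\qquad Z_\sigma:=\frac1Q\prod_j(1+\sigma_j),\qquad M:=Q^{2^n}\prod_\sigma(Z_\sigma-1).$$

Then $M\in\mathbb Z[q]$, $\;Z_\sigma Z_{-\sigma}=1$, and $Z_\sigma^2=\prod_j(1+\sigma_j)/(1-\sigma_j)$. In the setting of Lemma (2.1), the choice $\sigma_j=\mathrm i\tan\theta_j$ gives $Z_\sigma=-\exp(\mathrm i\sum\theta_j)$. So $\sum\theta_j=\pi$ implies $Z_\sigma=1$.

Differentiation gives

$$h_j:=-2\,\frac{\partial\log Z_\sigma}{\partial q_j}=\frac1{q_j\sigma_{j-1}}+\frac1{q_j\sigma_j},\qquad h_j\sigma_{j-1}\sigma_j(\sigma_{j-1}-\sigma_j)=q_{j+1}-q_{j-1}.\tag{2.3}$$

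We need the local form of $M$ at a point $q^*$ where no $\sigma_j$ vanishes. A *unit* is an analytic function that is non-zero at the point considered.

If $\sigma_j(q^*)=-1$, then $1+\sigma_j=q_jq_{j+1}/(1-\sigma_j)$. Otherwise $1+\sigma_j$ is a unit. Hence $Z_\sigma=U_\sigma\prod_jq_j^{m_j}$ with a unit $U_\sigma$, where

$$m_j=-\tfrac12\big(\sigma_{j-1}(q^*)+\sigma_j(q^*)\big)\in\{0,\pm1\}\quad\text{if }q_j^*=0,$$

and $m_j=0$ otherwise. Put

$$\Phi_\sigma:=U_\sigma\prod_{m_j=1}q_j-\prod_{m_j=-1}q_j .$$

The functions $\Phi_\sigma$ and $\Phi_{-\sigma}$ agree up to a unit. If $q_j^*=0$, a quarter of the choices $\sigma$ have $m_j=-1$. Taking one factor for each pair $\pm\sigma$, we obtain

$$M=\text{unit}\cdot Q^{3\cdot2^{n-2}}\Big(\prod_{\pm\sigma}\Phi_\sigma\Big)^2.\tag{2.4}$$

**(2.5) Lemma.** *We have $M=Q^{3\cdot2^{n-2}}\Phi^2$ with an irreducible polynomial $\Phi\in\mathbb C[q]$, and $\Phi(-\mathbf1)\ne0$.*

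*Proof.* At $q=-\mathbf 1$ we have $\sigma=0$ and $Z_\sigma=-1$, so $M\ne0$ there. Thus none of the irreducible polynomials $1-q_jq_{j+1}$ divides $M$. So (2.4) applies at a general point of each component of $\{M=0\}$, and this gives the existence of $\Phi$.

At a general point of $\{q_j=0\}$, a factor $\Phi_\sigma$ could vanish only if $m_j=0$ and $Z_\sigma\equiv1$ on this hyperplane. But $h_{j+2}\ne0$ there by (2.3). So no $q_j$ divides $\Phi$.

Now let $Q\neq0$, and put $z_j=(1+\sigma_j)/(1-\sigma_j)$. The equation $Z_\sigma=1$ implies $\prod z_j=1$. Conversely, let $\sigma$ satisfy $\prod z_j=1$. As $n$ is odd, the equations $q_jq_{j+1}=1-\sigma_j^2$ have two solutions $\pm q$, and exactly one of them has $Z_\sigma=1$. It is rational in $\sigma$, since $Q=\prod(1+\sigma_j)$ and

$$q_0=Q/\big((q_1q_2)\cdots(q_{n-2}q_{n-1})\big).$$

Hence $\{\Phi=0\}$ is the closure of a rational image of the torus $\prod z_j=1$, and it is irreducible.

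Changing the sign of $\sigma_j$ inverts $z_j$. So at a general point of $\{\Phi=0\}$ only one pair $\pm\sigma$ has $Z_\sigma=1$. Its gradient is non-zero by (2.3). Therefore $\Phi$ has no repeated factor. ∎

**(2.6) Lemma.** *Up to a constant and a monomial in $u$,*

$$\Phi(\mathbf1-\lambda u)=\lambda^{2^{n-2}}P_n,$$

*where $P_n$ is monic of degree $d_n$ in $\lambda$, has coefficients in $\mathbb Q[u^{\pm1}]$, and is irreducible over $\mathbb C(u)$.*

*Proof.* As $q\to\infty$ along a general ray, $Z_\sigma\to\pm\mathrm i$. So the leading form of $M$ is a constant times $Q^{2^n}$, and that of $\Phi$ is a constant times $Q^{2^{n-3}}$.

Put $y_j=\sqrt{u_j+u_{j+1}}$. For $\lambda\to0$ we have

$$\log Z_\sigma=\sum_j\operatorname{artanh}\sigma_j=\sqrt\lambda\,\sum_j\pm\Big(y_j+\lambda\Big(\frac{y_j^3}3-\frac{u_ju_{j+1}}{2y_j}\Big)+O(\lambda^2)\Big).\tag{2.7}$$

The $y_j$ are algebraically independent because $n$ is odd. Hence $M$ vanishes to order exactly $2^{n-1}$ at $\lambda=0$. The remaining factor of $\Phi$ therefore has degree $n2^{n-3}-2^{n-2}=d_n$.

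The coefficients of $P_n$ are rational, since $P_n$ is monic and $P_n^2$ has rational coefficients. Irreducibility follows from Lemma (2.5) and $\mathbb C[\lambda^{\pm1},u]=\mathbb C[\lambda^{\pm1},q]$. ∎

We also regard $P_n$ as a polynomial in $\lambda$ and $w$, clearing monomial denominators.

**(2.8) Corollary.** *For $w>0$, the number $\vartheta(\bar C_n;w)$ is a root of $P_n$ or one of the sums $w_j+w_{j+1}$. The first alternative holds for all $w$ near $\mathbf 1$.*

*Proof.* By (1.2), $w/\vartheta(\bar C_n;w)$ is a boundary point of $\mathrm{TH}(C_n)$. So one of the inequalities in Lemma (2.1) is tight. For $w=\mathbf1$ this point has $\theta_j=\pi/n$, and the edge inequalities are strict there and nearby. ∎

Finally, we record some points of $\{\Phi=0\}$ that lie at infinity in the coordinates $x$.

**(2.9) Lemma.** *Let $J$ be an independent set of $C_n$. For some $s>1$, the point with $q_j=1$ on $J$ and $q_j=s$ elsewhere satisfies $Z_\sigma=1$, with all $\sigma_j\in\mathrm i\mathbb R_{>0}$.*

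*Proof.* Put $\theta_j=\arccos\big((q_jq_{j+1})^{-1/2}\big)$ and $\sigma_j=\mathrm i\tan\theta_j$. Since the $q_j$ are now positive, $Z_\sigma=\exp(\mathrm i\sum\theta_j)$. As $s$ runs from $1$ to $\infty$, the sum $\sum\theta_j$ runs from $0$ to $n\pi/2>2\pi$. Choose $s$ so that it equals $2\pi$. ∎

## 3. The Galois Group of an Odd Antihole

Let $T=(\mathbb C^*)^n$ be the space of the variables $u$, and let $\Delta\subset T$ be the zero set of the discriminant of $P_n$. The group $\Gamma$ of $P_n$ is the monodromy group of its roots along loops in $T\setminus\Delta$ [8]. It is transitive by Lemma (2.6). In view of Corollary (2.8), Theorem (1.5) amounts to $\Gamma=S_{d_n}$.

The *order* of an analytic function at $(\lambda^*,u^*)$ means its order of vanishing in $\lambda$, with $u=u^*$ fixed. A local factor of order one yields a root that is analytic in $u$ near $u^*$.

**(3.1) Lemma.** *Let $n\ge7$. A small loop around a general point of any component $D$ of $\Delta$ acts as the identity or as a transposition.*

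*Proof.* The component $D$ is defined over $\bar{\mathbb Q}$. Fix a point $u\in D$ whose coordinates have transcendence degree $n-1$ over $\mathbb Q$. The roots and their square roots (2.2) continue analytically along $D$ near this point. Algebraic relations over $\bar{\mathbb Q}$ that hold at the point persist along $D$.

We show that all but at most two roots of $P_n$ are analytic in a full neighborhood of $u$. Let $\lambda$ be a root at $u$. If $\lambda\ne0$, the corresponding point $x$ has transcendence degree at least $n-2$. It therefore satisfies at most two independent rational linear equations. If it satisfies two, it is a generic point of their solution space.

*Case 1: $\lambda=0$.* By (2.7), the square roots $y_j$ can be chosen so that $\sum y_j=0$. Then $y$ is a generic point of this hyperplane, and only the choices $\pm y$ have sum zero. On the hyperplane, the function

$$\sum_j\Big(\frac{y_j^3}3-\frac{u_ju_{j+1}}{2y_j}\Big)$$

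has a pole along $y_0=0$. Indeed, there $u_0u_1=-u_0^2$, and the quadratic form $2u_0=-y_1^2+y_2^2-\dots+y_{n-1}^2$ has rank at least 4, so it vanishes on no hyperplane. Hence the displayed function is non-zero at $y$. By (2.7), $M$ has order $2^{n-1}+2$, and $0$ is a simple root of $P_n$.

*Case 2: $\lambda\ne0$ and some $\sigma_j=0$.* Then $x_j+x_{j+1}=1$. If a second $\sigma_k$ vanished, $\Phi$ would vanish on the affine space defined by the two edge equations. That space contains $x=\frac12\mathbf1$, that is, $q=-\mathbf 1$, contrary to Lemma (2.5). So only $\sigma_j$ vanishes. Also, at most one $q_i$ vanishes, since $q_i=0$ means $x_i=1$.

Fix the signs of the other square roots, and write $Z_\sigma=W\exp(\pm\operatorname{artanh}\sigma_j)$. Here $W$ is a unit, or a unit times $q_i^{\pm1}$ with $q_i=0$ at our point. The two factors $Z_\sigma-1$ have the product

$$W^2-2W(1-\sigma_j^2)^{-1/2}+1 .$$

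This is a unit, or a unit times a power of $q_i$, unless $W=1$ at our point. In that event it equals $(W-1)^2-W\sigma_j^2+O(\sigma_j^4)$, which has order one by (2.2). Since $q_i$ also has order one, all roots near $\lambda$ are analytic.

In the remaining cases, (2.4) writes $P_n$ locally as a unit times $\prod_{\pm\sigma}\Phi_\sigma$. Consider a factor $\Phi_\sigma$ that vanishes at our point.

*Case 3: some $m_j\neq0$.* Both exponents $1$ and $-1$ must occur. Thus $\Phi_\sigma=U_\sigma q_j-q_k$, and $q$ is a generic point of $\{q_j=q_k=0\}$. Here $u_j=u_k$ and $\partial_\lambda\Phi_\sigma=u_k(1-U_\sigma)$. Choose $i\notin\{j,k\}$ whose neighbors are not both in $\{j,k\}$. Then $h_i\ne0$ by (2.3), so $U_\sigma$ is not constant on the subspace. Hence $U_\sigma\ne1$, and the factor has order one.

*Case 4: all $m_j=0$.* We may replace $\Phi_\sigma$ by the analytic function $f=\log Z_\sigma$ that vanishes at our point. Call the factor *critical* if $\partial_\lambda f=0$ there. It remains to show that there is at most one critical factor, over all roots $\lambda$, and that it has order two.

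For a critical factor, differentiating $f=0$ along $D$ shows that $\nabla_uf=\frac\lambda2h$ annihilates the tangent space of $D$. By (2.3), $h_j=0$ implies $u_{j-1}=u_{j+1}$, so at most one $h_j$ vanishes. Thus $h$ spans the normal line of $D$, and $D$ is not a hyperplane $u_j=u_k$. In particular, at most one $q_j$ vanishes.

Suppose there is a second critical factor, and mark its data by primes. Then $h=\gamma h'$ with $\gamma\ne0$. We first observe that

$$\lambda'=\lambda\quad\text{implies}\quad\gamma\ne\pm1.\tag{3.2}$$

Indeed, in this case $\sigma_j'=\epsilon_j\sigma_j$ with signs $\epsilon_j$ that are not all equal. There are at least two nodes $j$ with $\epsilon_{j-1}\ne\epsilon_j$, and one of them has $q_j\ne0$. At this node

$$\frac{1-\gamma\epsilon_{j-1}}{\sigma_{j-1}}+\frac{1-\gamma\epsilon_j}{\sigma_j}=0,$$

which is impossible for $\gamma=\pm1$.

Let $q_jq_j'\ne0$, and let $K$ be the algebraic closure of $\mathbb Q(\lambda,\lambda',\gamma,u_{j-1},u_j)$ in $\mathbb C$. We claim that $u_{j+1}\in K$. The equation $h_j=\gamma h_j'$ gives

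$$g:=\frac1{q_j\sigma_j}-\frac\gamma{q_j'\sigma_j'}\in K .$$

If $u_{j+1}$ were transcendental over $K$, then $g$ would be constant as an algebraic function of $u_{j+1}$. Letting $u_{j+1}\to\infty$ would give $g=0$. Comparing coefficients in (2.2) would then yield $q_j=q_j'$, hence $\lambda=\lambda'$ and $\gamma^2=1$. This contradicts (3.2) and proves the claim.

Now go around the circuit. If no node has $q_jq_j'=0$, all coordinates of $u$ are algebraic over $\mathbb Q(\lambda,\lambda',\gamma,u_0,u_1)$. Otherwise there are one or two such nodes $j$, and each has $u_j\in\{1/\lambda,1/\lambda'\}$. It then suffices to adjoin the corresponding $u_{j+1}$ to $\mathbb Q(\lambda,\lambda',\gamma)$. Either way $n-1\le5$, a contradiction.

Finally, suppose that a critical factor has order at least three. Differentiating $\partial_\lambda f=0$ along $D$ shows that $\partial_\lambda(\lambda h)$ is also normal to $D$. So $\partial_\lambda h=\gamma h$ for some $\gamma$. For $q_j\ne0$, the number

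$$(\partial_\lambda-\gamma)\frac1{q_j\sigma_j}$$

is therefore algebraic over $\mathbb Q(\lambda,\gamma,u_{j-1},u_j)$. As a function of $u_{j+1}$ it has a pole at $\sigma_j=0$, because $\partial_\lambda\sigma_j^2=\lambda u_j^2/q_j\neq0$ there. Hence $u_{j+1}$ is algebraic over the same field. Going around the circuit gives $n-1\le4$, again a contradiction. ∎

*Proof of Theorem (1.5) for $n\ge7$.* Let $N$ be the normal subgroup of $\Gamma$ generated by the loops of Lemma (3.1). These loops normally generate the kernel of $\pi_1(T\setminus\Delta)\to\pi_1(T)=\mathbb Z^n$. So $\Gamma/N$ is abelian, and it is generated by loops around the hyperplanes $u_j=0$.

Take the point of Lemma (2.9) with $J=\{j\}$, and put $\lambda=1$ and $u=\mathbf1-q$. Then $u_j=0$, the other $u_i$ are negative, and all $h_i$ lie in $-\mathrm i\mathbb R_{>0}$. Hence

$$\partial_\lambda\log Z_\sigma=\tfrac12\sum_ih_iu_i\ne0,$$

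and one root is analytic near this point. A small loop around $u_j=0$ therefore fixes a root.

The abelian group $\Gamma/N$ acts transitively on the orbits of $N$. Each of its generators fixes one orbit, and hence all of them. Thus $N$ is transitive. A transitive group generated by transpositions is the full symmetric group. ∎

The count of transcendence degrees is not sufficient for the pentagon. We use its reflections instead.

*Proof of Theorem (1.5) for $n=5$.* Let $L$ be the space of weightings $w=(a,b,c,c,b)$. On $L$ we have $\sigma_4=\pm\sigma_0$ and $\sigma_3=\pm\sigma_1$. Put

$$\zeta_0=\frac{(1+\sigma_0)^2}{q_0q_1},\qquad\zeta_1=\frac{(1+\sigma_1)^2}{q_1q_2},\qquad\zeta_2=\frac{1+\sigma_2}{q_2}.$$

With $\sigma_2$ fixed, the sixteen values of $Z_\sigma$ are $\zeta_0^e\zeta_1^{e'}\zeta_2$, where $e$ and $e'$ each run through $1,0,0,-1$. The reflection $j\mapsto-j$ preserves the pair $\pm\sigma$ exactly when $ee'\neq0$.

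The three numbers $\frac12(\zeta_j+\zeta_j^{-1})$ are

$$A=\frac2{q_0q_1}-1,\qquad B=\frac2{q_1q_2}-1,\qquad C=\frac1{q_2}.$$

From $\Phi^2=Q^8\prod_{\pm\sigma}(2-Z_\sigma-Z_\sigma^{-1})$ we obtain, on $L$,

$$\Phi=\text{const}\cdot Q^4(A^2+B^2+C^2-2ABC-1)(A-C)^2(B-C)^2(1-C)^2 .$$

The four parentheses come from $ee'\ne0$, from $e\ne0=e'$, from $e=0\ne e'$, and from $e=e'=0$. Substituting $q_j=1-\lambda/w_j$ gives

$$P_5=R_4\,R_2^2\,(\lambda-b-2c)^2(\lambda-b)^2,\tag{3.3}$$

where

$$R_4=\big(\lambda^2-(a+b)\lambda-ab-2bc\big)^2+8abc(\lambda-a-2b),$$

$$R_2=\lambda^2-(a+b+2c)\lambda+2c(a+b)-ab .$$

With $\mu=\lambda-\frac12(a+b)$ we have $R_4=(\mu^2-k)^2+\ell(\mu-m)$, where

$$k=\tfrac14(a+b)^2+ab+2bc,\qquad\ell=8abc,\qquad m=\tfrac12(a+3b).$$

These three functions are algebraically independent, since their Jacobian at $c=0$ is $\pm16ab^2$. So the group of $R_4$ over $\mathbb C(k,\ell,m)$ is $S_4$.

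To see that the group remains $S_4$ over $\mathbb C(a,b,c)$, put $a=b=1$. Then $R_4=0$ becomes

$$c=\tfrac12(\lambda^2-4\lambda+5)+y,\qquad y^2=-(\lambda-1)(\lambda-2)(\lambda-3).$$

Thus $c$ is a function of degree 4 on an elliptic curve, with a single pole at infinity. If its monodromy were imprimitive, it would factor through a double cover ramified at that point. It would then be a function of $\lambda$ alone, which it is not. A primitive subgroup of $S_4$ containing the 4-cycle at infinity is $S_4$.

*A transposition.* At $w^*=(6,-9,1,1,-9)$, formula (3.3) reads

$$P_5=\lambda^2(\lambda^2+6\lambda+153)\,(\lambda^2+\lambda+48)^2(\lambda+7)^2(\lambda+9)^2 .$$

No $\sigma_j$ vanishes at the four non-zero double roots, since the sums $w_j+w_{j+1}$ are $-3$, $-8$, and $2$. At each of these roots, some factor $\Phi_\sigma$ that is not preserved by the reflection vanishes:

- for the roots of $R_2$ and for $-7$, this follows from $A=C$ and $B=C$, respectively;
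- for $-9$, take $\sigma_0=\sigma_1=1$ and $\sigma_3=\sigma_4=-1$, so that $m_1=-1$ and $m_4=1$.

The reflected factor vanishes too, so both factors have order one. Hence the ten non-zero roots are analytic near $w^*$.

At $\lambda=0$ we have $\partial R_4/\partial c=-2592\neq0$. So $\{P_5=0\}$ is smooth, and therefore locally irreducible, at $(0,w^*)$. Some small loop thus interchanges the two roots near $0$ and fixes all the others.

Let $L^\circ\subset L$ be the connected set where $abc\ne0$ and $R_4R_2(\lambda-b-2c)(\lambda-b)$ has distinct roots. Near $L^\circ$, four simple roots of $P_5$ continue those of $R_4$. Paths in $L^\circ$ can be pushed slightly off $\Delta$ without changing their effect on these four roots. So every permutation of the four is induced by an element of $\Gamma$. Conjugating our transposition, we see that $\Gamma$ contains the transposition of any two of them.

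*The whole group.* By (3.3),

$$P_5(\lambda,\mathbf1)=(\lambda^2-5)(\lambda-3)^5(\lambda-1)^5.$$

Near $w=\mathbf 1$ there are analytic roots $\rho_\pm$ with values $\pm\sqrt5$. At $\lambda=3$ we have $\sigma_j=\pm\mathrm i\sqrt3$, and $Z_\sigma=1$ when exactly one sign, say the $j$th, differs from the others. These five factors must have order one, so they give analytic roots $\rho_0,\dots,\rho_4$.

On $L$, the functions $\rho_+,\rho_-,\rho_2$ are roots of $R_4$. Thus $\Gamma$ contains $(\rho_+\,\rho_-)$ and $(\rho_+\,\rho_2)$. Using the other four reflections, it contains every $(\rho_+\,\rho_j)$.

Call two roots equivalent if they are equal or their transposition lies in $\Gamma$. By transitivity, all classes have the same size, which divides 12. One class has at least seven elements. Hence there is only one class, and $\Gamma=S_{12}$. ∎

## 4. Odd Holes and Arbitrary Imperfect Graphs

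A continuous semialgebraic function satisfies a non-zero polynomial equation. Each piece divides this polynomial, as one sees by taking the resultant in $\lambda$. So there are finitely many pieces. The other irreducible factors vanish on the graph only over nowhere dense sets. Hence the product of the pieces vanishes on the whole graph.

**(4.1) Lemma.** *Let $\varphi(w,\varepsilon)$ and $\psi(w)=\lim_{\varepsilon\downarrow0}\varphi(w,\varepsilon)$ be continuous semialgebraic functions on open positive orthants. For every piece $H$ of $\psi$, some piece of $\varphi$ has at least the degree of $H$ and has a group involving that of $H$.*

*Proof.* Put $\varepsilon=0$ in the product of the pieces of $\varphi$. The result is a non-zero polynomial that vanishes on the graph of $\psi$. Hence $H$ divides $F(\lambda,w,0)$ for some piece $F$ of $\varphi$, which proves the claim on degrees.

Extend the $\varepsilon$-adic valuation to the splitting field of $F$. The residue field is a Galois extension of $\mathbb C(w)$ whose group is a quotient of the decomposition group. By Gauss's lemma, $F(\lambda,w,0)$ splits in the residue field, and so does $H$. ∎

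Letting weights tend to zero one at a time gives the following consequence.

**(4.2) Corollary.** *Let $G'$ be an induced subgraph of $G$, and let $H$ be a piece of $\vartheta(G';\cdot)$. Then some piece of $\vartheta(G;\cdot)$ has at least the degree of $H$ and has a group involving that of $H$.*

**(4.3) Lemma.** *Some piece of $\vartheta(C_n;\cdot)$ has a group involving $S_{12}$.*

*Proof.* For $n=5$ this is Theorem (1.5), since $C_5\cong\bar C_5$. For $n\ge7$, consider the face

$$x_{n-3}+x_{n-2}=x_{n-2}+x_{n-1}=1$$

of $\mathrm{TH}(C_n)$. In (1.1), these equations force $v_{n-3}=v-v_{n-2}=v_{n-1}$. Conversely, the same formulas extend any system (1.1) for $C_{n-2}$ to one for $C_n$. So the face projects onto $\mathrm{TH}(C_{n-2})$.

For $w$ supported on the nodes $0,\dots,n-3$, it follows by compactness that

$$\vartheta\Big(C_n;\ w+\frac{e_{n-3}+e_{n-2}}\varepsilon+\frac{e_{n-2}+e_{n-1}}\eta\Big)-\frac1\varepsilon-\frac1\eta$$

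tends to $\vartheta(C_{n-2};w)$ as first $\eta\downarrow0$ and then $\varepsilon\downarrow0$. Here the $e_j$ are the standard basis vectors. The substitution is birational, so it preserves the groups of pieces. Apply Lemma (4.1) twice and use induction. ∎

**(4.4) Lemma.** *Some piece of $\vartheta(C_n;\cdot)$ has degree at least $2^{(n-1)/2}$.*

*Proof.* Let $X$ be the irreducible hypersurface defined by $\Phi=0$ in the coordinates $x$. Its Gauss map assigns to a general point its normal direction, which is $w_j=h_j(1-q_j)^2$.

Let $J=\{1,3,\dots,n-2\}$, and consider the branch $Z_\sigma=1$ near the point of Lemma (2.9). No $h_j$ vanishes there. First restrict to the slice where $q_j=1$ for $j\in J$, with coordinates $\xi_i=-x_i>0$ for $i\notin J$. The equation of the slice is

$$\sum_{i\notin J}\nu_i\operatorname{arccot}\sqrt{\xi_i}+\arccos\sqrt{\frac{\xi_0\xi_{n-1}}{(1+\xi_0)(1+\xi_{n-1})}}=2\pi,$$

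where $\nu_i\in\{1,2\}$ is the number of neighbors of $i$ in $J$. At our point all $\xi_i$ are equal.

The function $\operatorname{arccot}\sqrt\xi$ has positive second derivative. The last summand is symmetric in its two variables, and its Hessian is positive semidefinite at diagonal points. Indeed, along the diagonal its derivative is $-1/\big((1+\xi)\sqrt{1+2\xi}\big)$, which increases. Across the diagonal it has a minimum, because $\xi/(1+\xi)$ is log-concave.

So the left-hand side has a positive definite Hessian and a non-zero gradient at our point. The Gauss map of the slice is therefore locally invertible.

For $j\in J$, write $w_j/w_0=r_j^2$, where $r_j$ is $1-q_j$ times a unit. It follows that the $r_j$, together with the ratios $w_i/w_0$ for $i\notin J\cup\{0\}$, are local coordinates on the branch. Hence the Gauss map of $X$ is dominant and has degree at least $2^{|J|}$.

The tangent hyperplanes $w^Tx=\lambda$ of $X$ thus form an irreducible hypersurface $F(\lambda,w)=0$. By biduality [6, Chapter 1], a general one of them touches $X$ at only one smooth point. So $F$ has degree at least $2^{|J|}$ in $\lambda$.

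The curved boundary $\sum\theta_j=\pi$ in Lemma (2.1) is Zariski dense in $X$. Its outer normals $w$ therefore fill a set with non-empty interior, and for them $F(\vartheta(C_n;w),w)=0$. Thus $F$ is a piece. ∎

We now pass from functions to numbers.

**(4.5) Lemma.** *Let $F$ be a piece of $\vartheta(G;\cdot)$. For a positive proportion of the integral weightings, $\vartheta(G;w)$ has at least the degree of $F$, and its Galois group involves the group of $F$.*

*Proof.* The graph of $\vartheta(G;\cdot)$ is a cone. Scaling permutes the finitely many pieces continuously, so each piece is homogeneous. Thus $F(\vartheta(G;w),w)=0$ on an open cone, which contains a positive proportion of the integral weightings.

By (1.1), $\vartheta(G;\cdot)$ is semialgebraic over $\mathbb Q$. Hence $F$ divides an irreducible polynomial $\tilde F\in\mathbb Q[\lambda,w]$. The Galois group of $\tilde F$ over $\mathbb Q(w)$ involves the group of $F$.

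We use Hilbert's irreducibility theorem in its quantitative form [14, Chapter 3]. It says that for all integral $w$ outside a set of density zero, $\tilde F(\lambda,w)$ remains irreducible and keeps its degree and Galois group. This proves the lemma. ∎

*Proof of Theorem (1.4).* If $G$ is perfect, then by Theorem (1.3), $\vartheta(G;w)$ is the maximum weight of an independent set. So (ii)–(iv) hold.

If $G$ is imperfect, it has an induced odd hole or antihole [5]. By Theorem (1.5), Lemma (4.3), and Corollary (4.2), the group of some piece involves $S_{12}$. So (ii) fails. Lemma (4.5) gives the assertion on integral weightings. A number whose Galois group involves $S_{12}$ is not expressible by radicals and has degree at least 12. So (iii) and (iv) fail too.

For the pentagon, Corollary (2.8) bounds the degree by $d_5=12$ when all weights are positive integers. If a weight is zero, the remaining graph is perfect and the value is an integer. So 11 cannot be replaced by 12. ∎

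*Proof of Theorem (1.6).* Apply Corollary (4.2) and Lemma (4.5) to the pieces given by Lemma (4.4) and Theorem (1.5). ∎

Say that a function of one variable has a *closed form* if it can be built from functions meromorphic on $\mathbb C$ by finitely many arithmetic operations, compositions, differentiations, and indefinite integrations. This admits radicals, exponentials, logarithms, and trigonometric functions and their inverses. It also admits elliptic functions and elliptic integrals of fixed modulus. Every such function has a solvable monodromy group (Khovanskii [9]).

**(4.6) Corollary.** *A graph $G$ is perfect if and only if the restriction of $\vartheta(G;\cdot)$ to every segment in $\mathbb R_+^V$ piecewise has a closed form.*

*Proof.* For perfect $G$, the restrictions are piecewise linear. Otherwise, take a piece whose group is not solvable. By Bertini's theorem, its restriction to a general line is irreducible and has the same group. Real lines meeting the open set of this piece are Zariski dense, so we may choose the line among them. On a segment of this line inside the open set, $\vartheta(G;\cdot)$ nowhere has a closed form. ∎

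For closed forms in this sense, the answer to Knuth's question on the pentagon is therefore negative. For weightings with a reflection symmetry, on the other hand, (3.3) shows that radicals suffice.
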